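# Globally Convergent Private Matrix Factorization under Secure Aggregation, with Optimal Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated matrix factorization can be made private by combining the Poisson Binomial Mechanism (PBM), secure aggregation (SecAgg) and random projection. The recent DPMF-RP framework does so, and bounds the smallest squared gradient norm over $T$ iterations by $O(1/\log T)$. We give an algorithm for the same objective, built from the same three tools, that converges geometrically in objective value and protects entire users over the whole run. For a fixed confidence weight, it uses $O(s)$ latent factors and comes within $O(s\min\{\eta,\eta^2/\tau\})$ of the best rank-$s$ model. Here $\eta=\sqrt m/(n\sqrt\rho)$ for $m$ items, $n$ users and privacy budget $\rho$, and $\tau$ is the normalized regularization. Taking $s=\lfloor1/\tau\rfloor$ reaches the global optimum. No incoherence, spectral gap or sampling model is assumed. A lower bound matches the error up to a constant factor. A second one shows that the upload used to reach the global optimum is minimal up to logarithmic factors.

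## 1. Introduction

Matrix factorization (MF) with confidence weights (Hu et al., 2008) is a standard recommendation model, and its training data are sensitive. Distributed differential privacy protects them without a trusted server: users randomize their messages, and SecAgg reveals only the sum.

DPMF-RP (Anonymous) applies this approach to sketched gradients. Its privacy and error bounds lead to a convergence theorem, Theorem 5.7 of that paper. For an objective $f$ that is $L_f$-Lipschitz and $L_g$-smooth, with $k$ latent factors and gradient sensitivity $\Delta_1$, the theorem states

$$\min_t\mathbb E\|\nabla f(V^t,U^t)\|^2=O\left(\frac{L_g\big(mk\Delta_1^2\sqrt{\alpha/(\beta\epsilon)}+L_f^2\big)}{\log T}\right).\tag{1}$$

Here $\beta$ is the participation rate, and $(\alpha,\epsilon)$ is the Rényi privacy guarantee, which that paper's proof establishes for one iteration.

To make (1) small one needs exponentially many iterations, each of which spends privacy and bandwidth. A small gradient also says little about the model, since $U=V=0$ is stationary for every dataset. We therefore ask: *how close to the optimal factorization can a private federated algorithm get, and how many bits does that take?*

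We answer with a spectral method, DPMF-Spec. Its guarantees are the following.

- **Global convergence.** With $O(s)$ latent factors, the objective approaches the best rank-$s$ value geometrically, up to a privacy error (Theorem 5.2). For every $k$, we also improve the gradient rate in (1) from logarithmic to polynomial, without the Lipschitz assumption (Theorem 5.3).
- **The minimax error.** For a fixed confidence weight, we determine the optimal error in all remaining parameters, with no logarithmic gap (Corollary 5.5). It changes from linear to quadratic in $\eta$ at $\eta=\tau$. The lower bound holds even for a trusted server.
- **Near-minimal communication.** Each user privatizes one matrix per iteration and answers all projection queries from that copy, so repeated queries cost no privacy. Reaching the global optimum takes $\tilde O(m/\tau)$ bits per user in total, and $\Omega(m/\tau)$ are necessary (Theorem 5.4).

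## 2. Literature Review

**Differentially private MF.** Jain et al. (2018) gave a private Frank–Wolfe method for nuclear-norm matrix completion. At a fixed normalized nuclear norm, its empirical error scales as $\eta^{2/5}$ up to logarithms. Chien et al. (2021) obtained squared error proportional to $n^{-2}$ with private alternating least squares, assuming an exactly low-rank incoherent matrix and random observations. Both papers give unobserved entries weight zero, while the objective of DPMF-RP gives them positive weight.

That objective can be written as a convex function of $VV^T$ (Argyriou et al., 2008). Private mirror descent (Talwar et al., 2014) then yields error $\tilde O(\eta/\tau)$, without control of the rank. This is the best assumption-free bound we know how to obtain from earlier work. Ours is $O((\eta/\tau)^2)$.

**Spectral methods.** Dwork et al. (2014) proved a near-optimal error of order $k\eta$ for private PCA by perturbing the covariance. The algorithm closest to ours is that of Liang et al. (2018) for trace-norm multi-task learning. It runs proximal gradient steps on a perturbed covariance, with budgets that vary across iterations, and we use both ideas. The underlying non-private step comes from Srebro and Jaakkola (2003) and Mazumder et al. (2010). Enlarging the rank to obtain global convergence follows Jain et al. (2014). Our additions are a backward error analysis that gives the sharp rate, a low-communication SecAgg implementation, and the lower bounds.

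**Communication under SecAgg.** Chen et al. (2022a) determined the cost of one private mean estimation up to logarithms, and Chen et al. (2022b) introduced PBM. Private power methods (Hardt and Price, 2014; Nicolas et al., 2024) add fresh noise to each product, which requires composition over products. We instead run the randomized range finder of Halko et al. (2011) on a fixed noisy matrix that is shared additively among the users.

## 3. Preliminaries

For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. We write $\|x\|_w^2=\sum_j w_jx_j^2$, and likewise for matrices. The entrywise product is $\circ$. The symbols $C,C_0,C_1,\dots,c_0$ denote positive absolute constants, and $C$ may change between occurrences.

### 3.1. Federated Matrix Factorization

The objective is

$$\mathcal J(U,V)=\sum_{i=1}^n\sum_{j=1}^m c_{ij}(r_{ij}-\langle u_i,v_j\rangle)^2+\lambda\|U\|_F^2+\mu\|V\|_F^2,$$

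with $\lambda,\mu>0$. In the standard model, ratings are nonnegative, $c_{ij}=1+\kappa$ when $r_{ij}>0$, and $c_{ij}=1$ otherwise. Put $K=1+\kappa$. Our upper bounds allow any real ratings and any private weights in $[1,K]$. Our lower bounds use only the standard model.

The one assumption on the data is a public bound $\sum_jc_{ij}r_{ij}^2\le B^2$ for every user. Multiply $r_i$, $u_i$ and $V$ by $\sqrt{2K}/B$, $\sqrt\lambda/B$ and $\sqrt{2K/\lambda}$ respectively, and set

$$w_{ij}=\frac{c_{ij}}{2K}\in\Big[\frac1{2K},\frac12\Big],\qquad \tau=\frac{\lambda\mu}{2KnB^2}.$$

We use these units from now on. Then $\|r_i\|_{w_i}\le1$, and $\min_U\mathcal J/(nB^2)$ equals

$$F(V)=\frac1n\sum_{i=1}^n\min_u\big(\|r_i-Vu\|_{w_i}^2+\|u\|^2\big)+\tau\|V\|_F^2.\tag{2}$$

Let $F_s^*$ be the minimum of $F$ over $\mathbb R^{m\times s}$, and let $F^*=\min_sF_s^*$. Note that $F(0)\le1$. Given $V$, user $i$ finds the minimizer $u_i$ in (2) and forms

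$$x_i=Vu_i,\qquad z_i=x_i+w_i\circ(r_i-x_i).\tag{3}$$

**Lemma 3.1.** *For every $V$, we have $\|u_i\|^2\le1/2$ and $\|z_i\|^2\le2K$. Moreover, $F_s^*=F^*$ for all $s\ge\lfloor1/\tau\rfloor$.*

The proof is in Appendix A. If $\tau>1$, the lemma shows that $V=0$ is optimal, so we assume $\tau\le1$.

### 3.2. Differential Privacy

Two datasets are neighbors if they differ in the ratings and weights of one user. A mechanism is $(\alpha,\epsilon)$-RDP if its output laws on neighbors have order-$\alpha$ Rényi divergence at most $\epsilon$ (Mironov, 2017). It is $\rho$-zCDP if it is $(\alpha,\alpha\rho)$-RDP for all $\alpha>1$. A target $(\alpha,\epsilon)$ is thus met by $\rho=\epsilon/\alpha$.

Budgets $\rho$ add under adaptive composition and are preserved by post-processing. On datasets that differ in $g$ users, the output laws have KL divergence at most $g^2\rho$ (Bun and Steinke, 2016). We define

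$$\eta=\frac{\sqrt m}{n\sqrt\rho},\qquad\omega(x)=\min\{x,\;x^2/\tau\}.$$

### 3.3. Random Projection and Flattening

We use two random matrix bounds (Vershynin, 2018, Theorems 4.4.5 and 4.6.1). Each holds with probability at least $1-2e^{-t^2}$.

- **(R1)** An $a\times b$ matrix with independent centered entries of subgaussian norm at most $\sigma$ has operator norm at most $C\sigma(\sqrt a+\sqrt b+t)$.
- **(R2)** Let $\Gamma\in\mathbb R^{m\times d}$ have orthonormal columns, and let $S$ be uniform on $\{\pm1\}^{m\times p}$. The $d$-th singular value of $\Gamma^TS$ is at least $\sqrt p-C(\sqrt d+t)$.

By Kashin's theorem (Lyubarskii and Vershynin, 2010), there is $\Phi_0\in\mathbb R^{m\times2m}$ with orthonormal rows such that every $z$ equals $\Phi_0a$ for some $a$ with $\|a\|_\infty\le C_1\|z\|/\sqrt{2m}$, where $C_1\ge1$. By duality, this property is equivalent to $\|\Phi_0^Ty\|_1\ge\sqrt{2m}\|y\|/C_1$ for all $y$.

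Round the entries of $\Phi_0$ to multiples of $1/D$, where $D=\lceil2C_1m\rceil$, and call the result $\Phi$. Then $\|\Phi-\Phi_0\|\le1/(2C_1)$. Hence $\|\Phi\|\le2$, and $\Phi$ has the same representation property with $2C_1$ in place of $C_1$. A representation can be found by linear programming.

### 3.4. The Poisson Binomial Mechanism

For $x\in[-c,c]$, $\theta\in(0,1/4]$ and $q\in\mathbb N$, scalar PBM outputs a sample from $\mathrm{Binom}(q,\frac12+\theta x/c)$.

**Lemma 3.2** (Chen et al., 2022b, Corollary 3.2). *The sum of the independent scalar PBM outputs of $n$ users is $(\alpha,C_0\alpha\theta^2q/n)$-RDP for every $\alpha>1$.*

### 3.5. Secure Aggregation

We treat SecAgg (Bonawitz et al., 2017) as an ideal primitive that gives an honest-but-curious server only the sum of the users' messages in a finite group. A call costs each user the logarithm of the group size in bits. Key setup is not counted.

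## 4. Proposed Method

### 4.1. Differentially Private Spectral Updates

Each iteration estimates the large eigenpairs of $\Sigma=\frac1n\sum_iz_iz_i^T$ and builds new item factors from them. For an iteration with budget $\rho'$, set

$$\eta'=\frac{K\sqrt m}{n\sqrt{\rho'}},\qquad\xi=\frac{\omega(\eta')}{K+\eta'},\qquad d=\Big\lceil\frac{64K}{\max\{\tau,\eta'\}}\Big\rceil,$$

$$p=\big\lceil C_2(d+\log(2/\xi))\big\rceil,\qquad L=\lceil\log_2(m/\xi)\rceil,\qquad c=\frac{4C_1^2K}{m},$$

where $C_2$ is sufficiently large. Choose $q\in\mathbb N$ as small as possible, together with $\theta\le1/4$, so that

$$4m^2C_0\theta^2q/n=\rho'.\tag{4}$$

**Algorithm 1: PrivateSpectrum$(z_1,\dots,z_n;\rho')$**

1. User $i$ writes $z_i=\Phi a_i$ with $\|a_i\|_\infty^2\le c$, which Lemma 3.1 makes possible.
2. The user applies scalar PBM independently to each entry of $a_ia_i^T$, obtaining $Y_i$. The user keeps the symmetric integer matrix
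$$H_i=(D\Phi)(Y_i+Y_i^T-q\mathbf1\mathbf1^T)(D\Phi)^T.$$
3. The server draws $S_0$ uniformly from $\{\pm1\}^{m\times p}$. If $p\ge m$, it instead takes $S_0=I_m$ and $L=0$.
4. For $\ell=0,\dots,L$, the server broadcasts $S_\ell$ and obtains $S_{\ell+1}=\sum_iH_iS_\ell$ by SecAgg. The modulus is large enough to prevent overflow.
5. Let $P$ be the orthogonal projector onto the range of $S_L$. Return
$$M=P\hat\Sigma P,\qquad\text{where}\quad\hat\Sigma=\frac{c}{2nq\theta D^2}\sum_iH_i.$$

The server can compute $M$ without receiving $\hat\Sigma$, because $\hat\Sigma S_L$ is a known multiple of $S_{L+1}$.

**Algorithm 2: DPMF-Spec$(k;\rho_1,\dots,\rho_T)$**

Start from $V_0=0\in\mathbb R^{m\times k}$. For $t=1,\dots,T$:

1. Each user computes $z_i$ from $V_{t-1}$ by (3).
2. The server obtains $M=\text{PrivateSpectrum}(z_1,\dots,z_n;\rho_t)$.
3. Among the $k$ largest eigenvalues of $M$, it keeps those with $\Lambda_j>\tau$, with orthonormal eigenvectors $b_j$.
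4. It broadcasts $V_t$, whose columns are $(\sqrt{\Lambda_j/\tau}-1)^{1/2}\,b_j$, padded with zero columns.

Return $V_T$. Each user computes the corresponding $u_i$ locally.

### 4.2. Security and Privacy Analysis

**Theorem 4.1.** *If $\sum_t\rho_t\le\rho$, the server's entire view in Algorithm 2 is $\rho$-zCDP at the user level.*

*Proof.* Condition on the view before iteration $t$. Each $a_i$ then depends only on the data of user $i$. The $4m^2$ entries of $\sum_iY_i$ are independent, so Lemma 3.2 and (4) show that this matrix is $\rho_t$-zCDP. Everything that the server receives in the iteration is a function of $\sum_iY_i$ and the data-independent matrix $S_0$. Post-processing and composition finish the proof. ∎

**Remark 4.2.** Suppose that a SecAgg call can hold only $\beta n$ users. Divide the users into $1/\beta$ fixed cohorts, replace $n$ by $\beta n$ in (4), and add the cohort sums. The privacy proof is unchanged. The subgaussian variance bound in Appendix B grows by a factor $1/\beta$, so our upper bounds hold with $\eta$ and $\eta'$ divided by $\sqrt\beta$.

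### 4.3. Communication and Computation Analysis

We have $\|\sum_iH_i\|\le Cm^3nq$ deterministically. Each entry of $S_\ell$ therefore takes $O(\ell\log(2mnq))$ bits. An iteration makes $L+1$ calls, each on $m\min\{p,m\}$ entries.

Theorem 5.2 needs only $T=O(K\log(2+1/\omega(\eta)))$ iterations, and $\eta'\ge\eta$ in each of them. For fixed $\kappa$, the whole run thus has $\tilde O(1)$ rounds, and each user uploads and downloads

$$\tilde O\Big(m\cdot\min\Big\{m,\Big\lceil\frac1{\max\{\tau,\eta\}}\Big\rceil\Big\}\Big)\text{ bits}.\tag{5}$$

Here $\tilde O$ hides factors polylogarithmic in $m$, $n$, $1/\tau$ and $2+\rho$. All computation takes polynomial time. However, a user stores a dense $m\times m$ matrix and spends $O(m^2p)$ arithmetic operations per call, which is more than in DPMF-RP.

## 5. Utility Analysis

### 5.1. Error Bound on the Spectral Step

For the analysis, append $m$ dummy users with zero ratings and weights $1/2$, keeping the normalization $1/n$. This does not change $F$ or $\Sigma$. Let $Z\in\mathbb R^{(n+m)\times m}$ have rows $z_i^T/\sqrt n$, so that $Z^TZ=\Sigma$.

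Call a matrix $\hat Z$ of the same size *consistent with $M$* if $\hat Z^T\hat Z$ and $M$ have the same eigenvalues above $\tau$, with the same eigenspaces. The next theorem says that the private, projected step is an exact step on slightly different data.

**Theorem 5.1.** *For the output $M$ of Algorithm 1, there is a consistent $\hat Z$ with*

$$\mathbb E\|\hat Z-Z\|^2\le C\,\omega(\eta').$$

The proof is in Appendix B. The bound covers both privatization and projection error. Since $\operatorname{tr}\Sigma\le2K$, only $O(K/\max\{\tau,\eta'\})$ eigenvalues exceed both the regularization and the noise. This is why the projected dimension $p$ can be small.

### 5.2. Convergence Analysis

**Theorem 5.2 (Main theorem).** *Let $s\ge1$ and $k\ge33K^2s$. Put $\chi=\sqrt{1-1/(4K)}$ and $\rho_t=\rho(1-\chi)\chi^{T-t}$. Then Algorithm 2 is $\rho$-zCDP, and on every dataset*

$$\mathbb EF(V_T)-F_s^*\le e^{-T/(4K)}+CK^4k\,\min\Big\{\frac{\sqrt m}{n\sqrt\rho},\ \frac{m}{n^2\rho\tau}\Big\}.\tag{6}$$

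*If $F_s^*=F^*$, as holds for $s\ge\lfloor1/\tau\rfloor$, then (6) bounds the excess over the global optimum, and $\mathbb E\|\nabla F(V_T)\|_F^2$ is at most eight times its right side.*

In the original units of $\mathcal J$, and for fixed $\kappa$, the privacy term is

$$O\Big(k\min\Big\{B^2\sqrt{m/\rho},\ \frac{B^4m}{\lambda\mu\rho}\Big\}\Big).$$

It does not grow with $n$, although $\mathcal J$ is a sum over $n$ users.

The next result has no condition on $k$ and uses the same criterion as (1).

**Theorem 5.3.** *For every $k\ge1$, Algorithm 2 with $\rho_t=\rho/T$ satisfies*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(V_t)\|_F^2\le\frac8T+\frac{CK^2kT\eta^2}{\tau}.$$

When $K\eta\sqrt{k/\tau}\le1$, the best choice of $T$ gives $O(K\eta\sqrt{k/\tau})$. For comparison, $T_0$ iterations of DPMF-RP have a composed budget of $(\alpha,T_0\epsilon)$. With that budget we may take $\rho=T_0\epsilon/\alpha$. Our bound then decays as $T_0^{-1/2}$, where (1) decays as $1/\log T_0$. In the global case of Theorem 5.2, it decays as $1/T_0$. Both theorems are proved in Appendix C.

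### 5.3. Optimality of the Error and the Communication

**Theorem 5.4.** *There is $c_0>0$ such that the following holds whenever $1\le s\le k\le c_0m$ and $\tau\le1/48$. Consider an algorithm with output $V\in\mathbb R^{m\times k}$.*

*(a) If $V$ is $\rho$-zCDP with $\rho\le c_0m$, then on some dataset*

$$\mathbb EF(V)-F_s^*\ge C^{-1}\min\big\{1,\ \min\{s,1/\tau\}\,\omega(\eta)\big\}.$$

*(b) Suppose that the server computes $V$ from data-independent randomness and from SecAgg sums over all users, of total length at most $b$ bits. If $\mathbb EF(V)-F_s^*<1/30$ on every dataset, then*

$$b\ge C^{-1}m\min\{s,1/\tau,n\}.$$

*Part (b) needs no privacy assumption and allows any number of rounds.*

The proof is in Appendix D.

**Corollary 5.5.** *Fix $\kappa$. Let $33K^2s\le k\le c_0m$, $\tau\le1/48$ and $\rho\le c_0m$. Over $\rho$-zCDP algorithms with $k$ latent factors,*

$$\inf_{\rm algorithms}\ \sup_{\rm datasets}\big(\mathbb EF(V)-F_s^*\big)=\Theta\Big(\min\Big\{1,\ \min\Big\{s,\frac1\tau\Big\}\cdot\min\Big\{\eta,\frac{\eta^2}\tau\Big\}\Big\}\Big).$$

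*The rate is the same with a trusted server and under SecAgg.*

*Proof.* The lower bound is Theorem 5.4(a). For the upper bound, put $s'=\min\{s,\lfloor1/\tau\rfloor\}$. Lemma 3.1 gives $F_{s'}^*=F_s^*$. Apply Theorem 5.2 with $\lceil33K^2s'\rceil$ columns and with $T$ large enough that $e^{-T/(4K)}\le\omega(\eta)$, and pad the output with zeros. If the resulting bound exceeds $1$, output $V=0$ instead. ∎

When $s\ge1/\tau$, the comparator is the global optimum, and the minimax error is $\Theta(\min\{1,m/(n^2\rho\tau^2)\})$. If also $n\ge1/\tau$, the cost (5) matches Theorem 5.4(b) up to logarithmic factors.

## 6. Conclusion and Future Work

For confidence-weighted MF, PBM and SecAgg suffice to attain the optimal error of a trusted server in polylogarithmically many rounds.

Several questions remain. The guarantee on objective value enlarges the rank by a factor $O(K^2)$, and for $k<33K^2$ we prove only the gradient bound. We do not claim that the polynomial dependence on $K$ is optimal, and zero weights are not covered. For $s\ll1/\tau$, the cost (5) can exceed our communication lower bound. Finally, the results are theoretical, and a practical implementation would need less memory per user.

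## References

Anonymous. Differentially private matrix factorization with secure aggregation and random projection. Manuscript submitted to ICML.

Argyriou, A., Evgeniou, T., and Pontil, M. Convex multi-task feature learning. *Machine Learning*, 2008.

Bhatia, R. *Matrix Analysis*. Springer, 1997.

Bonawitz, K., et al. Practical secure aggregation for privacy-preserving machine learning. *CCS*, 2017.

Bun, M. and Steinke, T. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*, 2016.

Chen, W.-N., Choquette-Choo, C. A., Kairouz, P., and Suresh, A. T. The fundamental price of secure aggregation in differentially private federated learning. *ICML*, 2022a.

Chen, W.-N., Özgür, A., and Kairouz, P. The Poisson binomial mechanism for secure and private federated learning. arXiv:2207.09916, 2022b.

Chien, S., et al. Private alternating least squares: Practical private matrix completion with tighter rates. *ICML*, 2021.

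Dwork, C., Talwar, K., Thakurta, A., and Zhang, L. Analyze Gauss: Optimal bounds for privacy-preserving principal component analysis. *STOC*, 2014.

Halko, N., Martinsson, P.-G., and Tropp, J. A. Finding structure with randomness. *SIAM Review*, 2011.

Hardt, M. and Price, E. The noisy power method: A meta algorithm with applications. *NeurIPS*, 2014.

Hu, Y., Koren, Y., and Volinsky, C. Collaborative filtering for implicit feedback datasets. *ICDM*, 2008.

Jain, P., Tewari, A., and Kar, P. On iterative hard thresholding methods for high-dimensional M-estimation. *NeurIPS*, 2014.

Jain, P., Thakkar, O., and Thakurta, A. Differentially private matrix completion revisited. *ICML*, 2018.

Liang, J., Liu, Z., Zhou, J., Jiang, X., Zhang, C., and Wang, F. Model-protected multi-task learning. arXiv:1809.06546, 2018.

Lyubarskii, Y. and Vershynin, R. Uncertainty principles and vector quantization. *IEEE Transactions on Information Theory*, 2010.

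Mazumder, R., Hastie, T., and Tibshirani, R. Spectral regularization algorithms for learning large incomplete matrices. *JMLR*, 2010.

Mironov, I. Rényi differential privacy. *CSF*, 2017.

Nicolas, J., Sabater, C., Maouche, M., Ben Mokhtar, S., and Coates, M. Differentially private and decentralized randomized power method. arXiv:2411.01931, 2024.

Srebro, N. and Jaakkola, T. Weighted low-rank approximations. *ICML*, 2003.

Talwar, K., Thakurta, A., and Zhang, L. Private empirical risk minimization beyond the worst case: The effect of the constraint set geometry. arXiv:1411.5417, 2014.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A. Notations and Proof of Lemma 3.1

Let $R$, $U$ and $X=UV^T$ have rows $r_i^T/\sqrt n$, $u_i^T/\sqrt n$ and $x_i^T/\sqrt n$, including the dummy users. Define

$$J(U',V')=\|R-U'V'^T\|_w^2+\|U'\|_F^2+\tau\|V'\|_F^2,\qquad\Psi(Y)=\|R-Y\|_w^2+2\sqrt\tau\|Y\|_*.$$

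Then $F(V')=\min_{U'}J(U',V')$. We use the standard inequality

$$2\sqrt\tau\|U'V'^T\|_*\le\|U'\|_F^2+\tau\|V'\|_F^2.\tag{7}$$

Given a singular value decomposition $Y=\sum_j\sigma_jo_jb_j^T$, equality holds for the factors with columns $(\sigma_j\sqrt\tau)^{1/2}o_j$ and $(\sigma_j/\sqrt\tau)^{1/2}b_j$. Consequently,

$$\Psi(X)\le F(V),\qquad F_s^*=\min_{\operatorname{rank}Y\le s}\Psi(Y).$$

*Proof of Lemma 3.1.* Optimality of $u_i$ gives $u_i=V^T(w_i\circ(r_i-x_i))$. Taking the inner product with $u_i$ and expanding $\|r_i\|_{w_i}^2$, we get

$$1\ge\|r_i\|_{w_i}^2=\|r_i-x_i\|_{w_i}^2+\|x_i\|_{w_i}^2+2\|u_i\|^2.$$

This bounds $u_i$. By convexity,

$$z_{ij}^2\le(1-w_{ij})x_{ij}^2+w_{ij}r_{ij}^2\le(2K-1)w_{ij}x_{ij}^2+w_{ij}r_{ij}^2.$$

Summing over $j$ gives $\|z_i\|^2\le2K$.

Let $Y^*$ minimize the convex function $\Psi$. Then $w\circ(R-Y^*)\in\sqrt\tau\,\partial\|Y^*\|_*$, so this matrix has at least $\operatorname{rank}Y^*$ singular values equal to $\sqrt\tau$. Hence

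$$\tau\operatorname{rank}Y^*\le\|w\circ(R-Y^*)\|_F^2\le\Psi(Y^*)\le\Psi(0)\le1.\qquad∎$$

## B. Proof of Theorem 5.1

We first construct a consistent matrix, and then bound the privatization and projection errors.

We use two facts about positive semidefinite matrices (Bhatia, 1997, Chapter X). First, $\|G_1^{1/2}-G_2^{1/2}\|\le\|G_1-G_2\|^{1/2}$. Second, if $G_1,G_2\succeq aI$ with $a>0$, then $\|G_1^{1/2}-G_2^{1/2}\|\le\|G_1-G_2\|/(2\sqrt a)$.

Let the diagonal matrix $\Lambda$ contain all eigenvalues of $M$ that are at least $\tau/2$. Let $A$ contain corresponding orthonormal eigenvectors.

**Lemma B.1.** *(i) There is a consistent $\hat Z$ with $\|\hat Z-Z\|^2\le2\|M-\Sigma\|$.*

*(ii) If $\|M-\Sigma\|\le\tau/4$, there is a consistent $\hat Z$ with $\|\hat Z-Z\|\le3\|\Sigma A-A\Lambda\|/\sqrt\tau$.*

*Proof.* (i) Since $Z$ has at least $m$ rows, we can write $Z=O\Sigma^{1/2}$ with $O^TO=I$. Take $\hat Z=OM_+^{1/2}$, where $M_+$ is the positive part of $M$. As $\Sigma\succeq0$, we have $\|M_+-M\|\le\|M-\Sigma\|$. Thus $\|M_+-\Sigma\|\le2\|M-\Sigma\|$, and the first fact applies.

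(ii) If $A$ is empty, take $\hat Z=Z$. Otherwise, put $G=A^T\Sigma A\succeq(\tau/4)I$ and $O=ZAG^{-1/2}$, which has orthonormal columns. Define

$$\hat Z=O\Lambda^{1/2}A^T+(I-OO^T)Z(I-AA^T).$$

Then $\hat Z^T\hat Z$ is the sum of $A\Lambda A^T$ and a matrix supported on the orthogonal complement of the range of $A$. The latter has norm at most

$$\|(I-AA^T)\Sigma(I-AA^T)\|\le\tau/2+\tau/4.$$

So $\hat Z$ is consistent. Furthermore,

$$\hat Z-Z=O(\Lambda^{1/2}-G^{1/2})A^T-OG^{-1/2}(\Sigma A-A\Lambda)^T(I-AA^T).$$

Write $e_0=\|\Sigma A-A\Lambda\|$. Since $\|G-\Lambda\|\le e_0$, the second fact bounds the first term by $e_0/\sqrt\tau$. The second term has norm at most $2e_0/\sqrt\tau$. ∎

**Privatization error.** Put $E=\hat\Sigma-\Sigma$. Then $E=\Phi\,\frac12(E_0+E_0^T)\,\Phi^T$, where

$$E_0=\frac c{nq\theta}\sum_i(Y_i-\mathbb EY_i).$$

The entries of $E_0$ are independent, and each is a scaled sum of $nq$ independent centered Bernoulli variables. By Hoeffding's lemma and (4), each is subgaussian with variance parameter $c^2/(4nq\theta^2)\le CK^2/(n^2\rho')$. Integrating the tail bound (R1) gives

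$$\mathbb E\|E\|^2\le C\eta'^2.\tag{8}$$

**Projection error.** Condition on $\hat\Sigma$, and put $\zeta=4K/d+2\|E\|$. Let $\Pi$ project onto the eigenvectors of $\hat\Sigma$ whose eigenvalues have absolute value at least $\zeta$. Write $P^\perp=I-P$ and $\Pi^\perp=I-\Pi$.

**Lemma B.2.** *With probability at least $1-\xi$ over $S_0$, we have $\|P^\perp\Pi\|\le\xi$.*

*Proof.* If $p\ge m$, then $P=I$. Otherwise, let $\Gamma$ contain $d$ orthonormal eigenvectors of $\hat\Sigma$ with the largest absolute eigenvalues. Since $\operatorname{tr}\Sigma\le2K$, Weyl's inequality bounds every remaining absolute eigenvalue by $2K/d+\|E\|=\zeta/2$. In particular, the range of $\Pi$ lies in that of $\Gamma$. By (R2) and the choice of $p$, the $d$-th singular value of $\Gamma^TS_0$ is at least $1$ with probability at least $1-\xi$. Assume that this occurs.

Let $x$ be a unit vector in the range of $\Pi$. Write $x=\hat\Sigma^Lx'$, with $x'$ in the same range and $\|x'\|\le\zeta^{-L}$. Choose $y$ with $\Gamma^TS_0y=\Gamma^Tx'$ and $\|y\|\le\zeta^{-L}$. Then

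$$\|\hat\Sigma^LS_0y-x\|=\|\hat\Sigma^L(I-\Gamma\Gamma^T)S_0y\|\le2^{-L}\|S_0\|\le2^{-L}m\le\xi.$$

The vector $\hat\Sigma^LS_0y$ lies in the range of $P$, which proves the claim. ∎

**Lemma B.3.** *If $\|P^\perp\Pi\|\le\xi$, then $\|M-\hat\Sigma\|\le2\xi\|\hat\Sigma\|+2\zeta$. If also $\zeta\le\tau/4$, then $\|\hat\Sigma A-A\Lambda\|\le2\xi\|\hat\Sigma\|$.*

*Proof.* Let $\Sigma_1=\hat\Sigma\Pi$ and $\Sigma_2=\hat\Sigma\Pi^\perp$. Then $\|P^\perp\Sigma_1\|\le\xi\|\hat\Sigma\|$ and $\|\Sigma_2\|\le\zeta$. It follows that $\|P\Sigma_1P-\Sigma_1\|\le2\xi\|\hat\Sigma\|$ and $\|P\Sigma_2P-\Sigma_2\|\le2\zeta$. This is the first claim.

For the second, note that $PA=A$ and $A\Lambda=P\hat\Sigma A$. Put $a=\|\Pi^\perp A\|$. Since $\Pi^\perp P\Sigma_1=-\Pi^\perp P^\perp\Sigma_1$,

$$\frac\tau2a\le\|\Pi^\perp A\Lambda\|\le\|\Pi^\perp P\Sigma_1\|+\|\Sigma_2A\|\le\xi\|\hat\Sigma\|+\zeta a.$$

As $\zeta\le\tau/4$, this gives $\zeta a\le\xi\|\hat\Sigma\|$. Finally,

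$$\|\hat\Sigma A-A\Lambda\|=\|P^\perp\hat\Sigma A\|\le\xi\|\hat\Sigma\|+\zeta a\le2\xi\|\hat\Sigma\|.\qquad∎$$

**Combining the errors.** Put $e=\|E\|+2\xi\|\hat\Sigma\|$ and $\bar e=e+\eta'$. Since $\xi\le1$, $\xi K\le\eta'$ and $\|\hat\Sigma\|\le2K+\|E\|$, we have $\bar e\le3\|E\|+5\eta'$. On the event of Lemma B.2, Lemma B.3 and the choice of $d$ give

$$\|M-\Sigma\|\le e+2\zeta\le5e+\tfrac18\max\{\tau,\eta'\}.$$

There are two cases.

- If $\bar e\le\tau/40$, the right side is at most $\tau/4$, and so is $\zeta$. Lemma B.3 gives $\|\Sigma A-A\Lambda\|\le e$. Lemma B.1(ii) then gives $\|\hat Z-Z\|^2\le9e^2/\tau\le9\omega(\bar e)$.
- If $\bar e>\tau/40$, Lemma B.1(i) gives $\|\hat Z-Z\|^2\le20\bar e\le800\,\omega(\bar e)$.

By (8), $\mathbb E\omega(\bar e)\le\min\{\mathbb E\bar e,\mathbb E\bar e^2/\tau\}\le C\omega(\eta')$.

Outside the event, Lemma B.1(i) gives $\|\hat Z-Z\|^2\le8K+2\|E\|$. This happens with conditional probability at most $\xi$, so it contributes at most $C\xi(K+\eta')=C\omega(\eta')$ to the expectation. ∎

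## C. Proof of Theorems 5.2 and 5.3

Consider one iteration, from $V$ to $V_+$. Let $\hat Z$ be consistent with its matrix $M$. Put $N=\hat Z-Z$, $\nu=\|N\|$ and $\gamma=1/(4K)$.

**Lemma C.1.** *For every $k$,*

$$F(V_+)\le F(V)-\tfrac18\|\nabla F(V)\|_F^2+8k\nu^2.\tag{9}$$

*If $k\ge33K^2s$, then also*

$$F(V_+)\le(1-\gamma)F(V)+\gamma F_s^*+8k\nu^2.\tag{10}$$

*Proof.* **The update as an exact minimization.** With $X=UV^T$ as in Appendix A, define

$$Q(Y)=\Psi(Y)+\|Y-X\|_{1-w}^2.$$

For scalars with $z=wr+(1-w)x$, we have

$$w(y-r)^2+(1-w)(y-x)^2=(y-z)^2+w(1-w)(r-x)^2.$$

Hence, up to a constant independent of $Y$,

$$Q(Y)-2\langle N,Y\rangle=\|Y-\hat Z\|_F^2+2\sqrt\tau\|Y\|_*.$$

By von Neumann's trace inequality, a minimizer $\hat X$ over matrices of rank at most $k$ is obtained by keeping the top $k$ singular values of $\hat Z$ and soft-thresholding them at $\sqrt\tau$. By consistency, we may take the right singular vectors of $\hat X$ to be the $b_j$ of Algorithm 2. Its singular values are then $\sqrt{\Lambda_j}-\sqrt\tau$.

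The equality case of (7) for $\hat X$ has item factor exactly $V_+$. Thus $F(V_+)\le\Psi(\hat X)$. Since $1-w_{ij}\ge1/2$, every $Y$ of rank at most $k$ satisfies

$$F(V_+)+\tfrac12\|\hat X-X\|_F^2\le Q(Y)+2\langle N,\hat X-Y\rangle.$$

Any matrix $\Delta$ of rank at most $2k$ satisfies

$$2|\langle N,\Delta\rangle|\le2\nu\sqrt{2k}\,\|\Delta\|_F\le\tfrac12\|\Delta\|_F^2+4k\nu^2.\tag{11}$$

Applying this to $\hat X-X$, we obtain

$$F(V_+)\le Q(Y)+2\langle N,X-Y\rangle+4k\nu^2\qquad\text{whenever }\operatorname{rank}Y\le k.\tag{12}$$

**Proof of (9).** Let $G=\nabla F(V)$, which equals $\nabla_VJ(U,V)$ because $U$ is the unique minimizer. Take $V'=V-G/4$ and $Y=UV'^T$. Lemma 3.1 gives $\|U\|_F^2\le1/2$, so $\|Y-X\|_F^2\le\|G\|_F^2/32$. Expanding the quadratic $J(U,\cdot)$,

$$Q(Y)\le J(U,V')+\|Y-X\|_{1-w}^2=F(V)-\tfrac14\|G\|_F^2+\|Y-X\|_F^2+\tfrac\tau{16}\|G\|_F^2.\tag{13}$$

Insert this in (12) and apply (11) to $X-Y$. The coefficient of $\|G\|_F^2$ is at most $-\frac14+\frac3{64}+\frac1{16}\le-\frac18$, which proves (9).

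**Proof of (10).** Let $X^\circ$ minimize $\Psi$ over rank at most $s$. Put $\Delta=X^\circ-X$ and $X'=X+\gamma\Delta$. By convexity of the nuclear norm, and since $w_{ij}\ge2\gamma$,

$$\begin{aligned}Q(X')&\le(1-\gamma)\Psi(X)+\gamma\Psi(X^\circ)-\gamma(1-\gamma)\|\Delta\|_w^2+\gamma^2\|\Delta\|_{1-w}^2\\&\le(1-\gamma)F(V)+\gamma F_s^*-\gamma^2\|\Delta\|_F^2.\end{aligned}$$

The rank of $X'$ may be as large as $k+s$, so we round it at random. Write its singular value decomposition with $k+s$ terms in decreasing order, allowing zero terms. Keep the first $s$ terms. Among the other $k$, keep a uniformly random set of $k-s$ terms and multiply them by $k/(k-s)$.

The result $Y$ has rank at most $k$, with $\mathbb EY=X'$ and $\mathbb E\|Y\|_*=\|X'\|_*$. By the Eckart–Young theorem, and since $k-s\ge32K^2s$,

$$\mathbb E\|Y-X'\|_F^2=\frac s{k-s}\sum_{j>s}\sigma_j(X')^2\le\frac s{k-s}\|X'-X^\circ\|_F^2\le\frac{\gamma^2}2\|\Delta\|_F^2.$$

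Since $Q(Y)$ equals $\|Y-Z\|_F^2+2\sqrt\tau\|Y\|_*$ plus a constant, we have $\mathbb EQ(Y)=Q(X')+\mathbb E\|Y-X'\|_F^2$. Averaging (12) over $Y$ now gives

$$F(V_+)\le(1-\gamma)F(V)+\gamma F_s^*-\tfrac12\|\gamma\Delta\|_F^2-2\langle N,\gamma\Delta\rangle+4k\nu^2.$$

Applying (11) to $\gamma\Delta$ proves (10). ∎

*Proof of Theorem 5.2.* The budgets sum to at most $\rho$, so Theorem 4.1 gives privacy. In iteration $t$ we have $\eta'=K\eta\sqrt{\rho/\rho_t}$. Since $\omega(ax)\le a^2\omega(x)$ for $a\ge1$, Theorem 5.1 gives, conditionally on the past,

$$\mathbb E\nu_t^2\le\frac{CK^2\omega(\eta)}{(1-\chi)\chi^{T-t}}.$$

Iterate (10), using $1-\gamma=\chi^2$ and $F(0)\le1$:

$$\mathbb EF(V_T)-F_s^*\le(1-\gamma)^T+\frac{CK^2k\,\omega(\eta)}{1-\chi}\sum_{t=1}^T\chi^{T-t}\le e^{-\gamma T}+\frac{CK^2k\,\omega(\eta)}{(1-\chi)^2}.$$

As $1-\chi\ge\gamma/2$, this is (6). Finally, (13) implies $F^*\le F(V)-\frac18\|\nabla F(V)\|_F^2$ for every $V$, which gives the gradient statement. ∎

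*Proof of Theorem 5.3.* Here $\eta'=K\sqrt T\eta$, so $\mathbb E\nu_t^2\le CK^2T\eta^2/\tau$. Sum (9) over the iterations, and use $F(V_0)\le1$ and $F(V_T)\ge0$. ∎

## D. Proof of Theorem 5.4

Both parts use one family of datasets, in which an accurate model must carry $\Omega(hm)$ bits about $h$ hidden vectors. Notation introduced in this appendix is local to it.

### D.1. The Hard Datasets

Choose integers $1\le h\le s$ and $1\le n_0\le n_1$ such that

$$hn_1\le n,\qquad n_1\ge24\tau n,\qquad\text{and either }n_0=n_1\text{ or }n_1\le48\tau n.\tag{14}$$

Let $m_0=\lfloor m/3\rfloor$. For small $c_0$ we have $h\le m_0$. Reserve $h$ items with basis vectors $e_j$, and $m_0$ further pairs of items with basis vectors $e_l^+,e_l^-$. For independent uniform signs $\varsigma_{jl}$, define

$$a_j=e_j+\frac1{\sqrt{2m_0}}\sum_l(e_l^++e_l^-),\qquad x_j=\frac1{\sqrt{2m_0}}\sum_l\varsigma_{jl}(e_l^+-e_l^-).$$

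Let $A$ and $X$ have columns $a_j$ and $x_j$. Let $\Pi$ project onto the span of the vectors $e_l^+-e_l^-$. Then $\Pi A=0$, $\Pi X=X$, $\|x_j\|=1$ and $A^TA\succeq I$.

There are $h$ groups of $n_1$ users. In group $j$, exactly $n_0$ users have $y_i=(a_j+x_j)/\sqrt3$, and the others have $y_i=a_j/\sqrt3$. These vectors are nonnegative and have norm at most $1$. Users outside the groups have zero ratings, and we put $y_i=0$ for them.

Give each group member the ratings $r_i=\sqrt2\big((1-\iota)y_i+\iota\mathbf1/\sqrt m\big)$, for a small $\iota>0$. All these ratings are positive. The standard weights are therefore $w_{ij}=1/2$, and $\|r_i\|_{w_i}\le1$.

With $W=VV^T/2$, such a user's term in (2) equals $\frac12r_i^T(I+W)^{-1}r_i$. Hence, uniformly in $V$, the function $F$ is within $4\iota$ of

$$\bar F(V)=\frac1n\sum_iy_i^T(I+W)^{-1}y_i+2\tau\operatorname{tr}W.$$

Let $\bar F_s^*$ be the minimum of $\bar F$ over $\mathbb R^{m\times s}$. We take $\iota=hn_0^2/(480\,nn_1)$.

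### D.2. Small Information Implies Large Error

**Lemma D.1.** *Let $c_0$ be sufficiently small and $k\le c_0m$. If the output has mutual information $I(X;V)\le c_0hm$, then some dataset in the family has*

$$\mathbb EF(V)-F_s^*\ge\frac{hn_0^2}{15\,nn_1}.$$

*Proof.* Put

$$\sigma=\frac{n_1}{3n},\qquad\pi=\frac{n_0}{n_1},\qquad\vartheta=\sqrt{2\tau/\sigma}\le\frac12,\qquad b_0=2\vartheta\|A\|_*-\vartheta^2h.$$

**The optimum.** Let $\bar A=A+\pi X$. Then

$$\frac1{n\sigma}\sum_iy_iy_i^T=\bar A\bar A^T+\pi(1-\pi)XX^T,\qquad\bar A^T\bar A=A^TA+\pi^2X^TX\succeq I.$$

Concavity of $G\mapsto\operatorname{tr}G^{1/2}$, together with $A^TA\succeq I$, gives $\|\bar A\|_*\le\|A\|_*+\pi^2h/2$.

Choose $W$ equal to $(\bar A\bar A^T)^{1/2}/\vartheta$ minus the projector onto the range of $\bar A$. It is positive semidefinite and has rank $h\le s$. Evaluating $\bar F$ there gives

$$\bar F_s^*/\sigma\le2\vartheta\|\bar A\|_*-\vartheta^2h+\pi(1-\pi)h\le b_0+\pi h-\pi^2h/2.\tag{15}$$

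**An arbitrary output.** For any $V$, put $G=(I+W)^{-1}$, $\Gamma=I-G$ and $\phi_j=\Pi\Gamma a_j=-\Pi Ga_j$. Then

$$\bar F(V)/\sigma=\operatorname{tr}(A^TGA)+\vartheta^2\operatorname{tr}W-2\pi\sum_j\langle x_j,\phi_j\rangle+\pi h-\pi\sum_jx_j^T\Gamma x_j.$$

Let $O=A(A^TA)^{-1/2}$ and $\Delta=GA-\vartheta O$. Expanding the last term below shows that

$$\operatorname{tr}(A^TGA)+\vartheta^2\operatorname{tr}W=b_0+\vartheta^2\operatorname{tr}\big((I-OO^T)W\big)+\operatorname{tr}\big(\Delta^T(I+W)\Delta\big).$$

We have $I-OO^T\succeq\Pi$ and $W\succeq\Gamma\succeq0$. Also, the last term is at least $\|\Pi\Delta\|_F^2=\sum_j\|\phi_j\|^2$. Together with (15), this yields

$$\frac{\bar F(V)-\bar F_s^*}\sigma\ge\frac{\pi^2h}2+\sum_j\big(\|\phi_j\|^2-2\pi\langle x_j,\phi_j\rangle\big)+\Big[\vartheta^2\operatorname{tr}(\Pi\Gamma)-\pi\sum_jx_j^T\Gamma x_j\Big].\tag{16}$$

Let $P_j$ project onto the span of $\phi_j$ and the columns of $V$. It depends only on $V$ and has rank at most $k+1$. The $j$-th term of the first sum in (16) is at least $-\pi^2\|P_jx_j\|^2$. Moreover, $\Gamma\preceq P_j$.

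By (R1), the event $\mathcal E=\{\|X\|^2\le C_3\}$ has probability at least $1/2$ for some $C_3\ge1$. On $\mathcal E$, we bound the bracket in (16) in two cases.

- If $\pi\le1/(8C_3)$, then $n_0<n_1$, and (14) gives $\vartheta^2\ge1/8$. Since $XX^T\preceq C_3\Pi$, the bracket is nonnegative.
- Otherwise $\pi\le8C_3\pi^2$, and the bracket is at least $-8C_3\pi^2\sum_j\|P_jx_j\|^2$.

With $C_4=1+8C_3$, we conclude that on $\mathcal E$,

$$\bar F(V)-\bar F_s^*\ge\sigma\pi^2\Big(\frac h2-C_4\sum_j\|P_jx_j\|^2\Big).\tag{17}$$

**The information bound.** Let $P$ be a fixed projector of rank at most $k+1$, and let $g$ be a standard Gaussian vector. Since $\mathbb Ee^{\langle v,x_j\rangle}\le e^{\|v\|^2/(2m_0)}$ for all $v$,

$$\mathbb Ee^{m_0\|Px_j\|^2/4}=\mathbb Ee^{\sqrt{m_0/2}\,\langle Pg,x_j\rangle}\le\mathbb Ee^{\|Pg\|^2/4}\le2^{(k+1)/2}\le e^k.$$

The $x_j$ are independent. Apply the Donsker–Varadhan inequality to the joint law of $(X,V)$ and the product of its marginals:

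$$\mathbb E\sum_j\|P_jx_j\|^2\le\frac4{m_0}\big(I(X;V)+hk\big)\le\frac h{8C_4},$$

where the last step holds for small $c_0$. Conditioning on $\mathcal E$ at most doubles this expectation. Hence (17) gives

$$\mathbb E\big[\bar F(V)-\bar F_s^*\mid\mathcal E\big]\ge\frac{\sigma\pi^2h}4=\frac{hn_0^2}{12\,nn_1}.$$

Some value of $X$ in $\mathcal E$ attains at least this bound. Passing from $\bar F$ to $F$ loses at most $8\iota=hn_0^2/(60\,nn_1)$, which proves the lemma. ∎

### D.3. Proof of Part (a)

Take

$$n_0=\min\big\{n,\lfloor\sqrt{c_0m/\rho}\rfloor\big\},\qquad n_1=\max\{n_0,\lceil24\tau n\rceil\},\qquad h=\min\{s,\lfloor n/n_1\rfloor\}.$$

The assumptions give $1\le n_0\le n_1\le n$. If $n_1>n_0$, then $24\tau n>1$, so $n_1\le48\tau n$. Thus (14) holds.

We bound the information by group privacy, as in Bun and Steinke (2016). Changing $x_j$ changes only $n_0$ users. By convexity of the KL divergence, $I(x_j;V\mid x_{-j})\le\rho n_0^2$, where $x_{-j}$ denotes the other hidden vectors. Since the $x_j$ are independent,

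$$I(X;V)\le\sum_jI(x_j;V\mid x_{-j})\le h\rho n_0^2\le c_0hm.$$

So Lemma D.1 applies. Put $\bar\eta=\min\{\eta,1\}$. Then $n_0/n=\Theta(\bar\eta)$ and $n_1/n=\Theta(\max\{\bar\eta,\tau\})$, and the error is at least a constant times

$$\min\Big\{s,\frac1{\max\{\bar\eta,\tau\}}\Big\}\,\omega(\bar\eta).$$

This equals $\min\{s,1/\tau\}\,\eta^2/\tau$ when $\eta\le\tau$, and $\min\{s\eta,1\}$ when $\eta>\tau$. In both cases it equals $\min\{1,\min\{s,1/\tau\}\,\omega(\eta)\}$. ∎

### D.4. Proof of Part (b)

Take $h=\min\{s,\lfloor1/(48\tau)\rfloor,n\}$ and $n_0=n_1=\lfloor n/h\rfloor$. Then $n_1\ge n/(2h)\ge24\tau n$, so (14) holds.

As Chen et al. (2022a) observed, under SecAgg the server receives no more bits than one user uploads. Conditioning on the server's data-independent randomness therefore gives $I(X;V)\le b\ln2$. If $b\le c_0hm$, Lemma D.1 gives a dataset with error at least $hn_1/(15n)\ge1/30$, contrary to the assumption. Hence $b>c_0hm$. ∎
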